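# The Sample Complexity of Learning from One Path of a Lévy Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner watches one path of an unknown Lévy process and predicts a label at each of $N$ equally spaced times. We determine how many samples this task requires. For every translation-invariant class of VC dimension or pseudo-dimension $d$, we construct a learner with excess risk $O(d/\sqrt N)$. The bound places no condition on the generating triplet or on the labels, and it extends to processes with exchangeable increments. A matching lower bound shows that the worst-case sample complexity is $\Theta(d^2/\epsilon^2)$, compared with $\Theta(d/\epsilon^2)$ for i.i.d. samples. We then prove that a translation-invariant class can be learned with vanishing regret if and only if its Rademacher complexity along the path vanishes. Invariance cannot be dropped: some class of VC dimension one cannot be learned from compound Poisson processes, even without label noise.

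## 1 Introduction

For i.i.d. samples, the basic question of PAC learning (Valiant, 1984) has a complete answer. A class of classifiers is learnable under every distribution exactly when its VC dimension $d$ is finite, and excess risk $\epsilon$ then takes $\Theta(d/\epsilon^2)$ samples (Vapnik and Chervonenkis, 1971; Anthony and Bartlett, 1999). For arbitrary processes, the Littlestone dimension takes over, and even thresholds on the line are unlearnable (Littlestone, 1988; Dawid and Tewari, 2020). General bounds for non-stationary series accordingly involve sequential complexities (Kuznetsov and Mohri, 2015).

VC-type guarantees are known in several intermediate settings. These include mixing sequences (Yu, 1994; Mohri and Rostamizadeh, 2008), and i.i.d. or exchangeable inputs with arbitrary labels (Lazaric and Munos, 2012; Wu and Szpankowski, 2026). They also include inputs whose conditional laws are uniformly dominated by one probability measure (Haghtalab *et al.*, 2024; Blanchard *et al.*, 2026). Closest to our subject, Voitovych *et al.* (2026) learn every VC class from a dependent process, given a simulator that is close to the process in Kullback–Leibler divergence. Their results cover non-mixing Gaussian linear systems.

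We study a basic family of processes that lies outside all these settings.

**Definition 1.1** *A process $(x_t)_{t\ge0}$ in $\mathbb R^I$ is a Lévy process if it starts at $0$, is continuous in probability, and has independent and stationary increments.*

A non-zero Lévy process has no stationary probability law, and its positions are not exchangeable. Its transition laws escape to infinity and may be singular. No simulator is within finite divergence of all Lévy processes, because uncountably many of them are mutually singular.

Zhang and Tao (2010) asked for PAC risk bounds for samples $Z_t=(x_t,y_t)$ from an unknown Lévy process. They bounded the gap between the empirical risk and the expected risk at a time $t$, for Lipschitz classes and processes without a Gaussian component. Their convergence theorem requires the mean distance from the samples to $Z_t$ to tend to zero. A sequel developed covering-number bounds (Zhang and Tao, 2013).

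With equally spaced samples, this gap need not vanish even for one function. For example, the fraction of positive Brownian samples converges in distribution to the arcsine law (Feller, 1971, Chapter XII). Nor can one guarantee a good prediction at a single prescribed time: if $x_t=t$, the first $N$ labels do not distinguish the thresholds $N+\frac12$ and $N+\frac32$.

We therefore measure the average out-of-sample loss along the path. In round $t=1,\dots,N$, the learner sees $x_t$, predicts $\hat y_t\in[0,1]$, and then sees $y_t$. It may use private randomness independent of the data. For a class $\mathcal G$ and a loss $\ell$, put

$$
R_N(g)=\frac1N\sum_{t=1}^N\big[\ell(\hat y_t,y_t)-\ell(g(x_t),y_t)\big],\qquad R_N=\sup_{g\in\mathcal G}R_N(g). \tag{1}
$$

We call $R_N(g)$ the excess risk over $g$, and $R_N$ the regret.

Our main result is that the optimal excess risk, in the worst case over translation-invariant classes of dimension $d$, has order $\min\{1,d/\sqrt N\}$. In particular, halfspaces are learnable from every Lévy process at the rate $N^{-1/2}$. The upper bound also covers exchangeable increments, which Zhang and Tao (2010) proposed as a further problem. The lower bounds rest on a feature of unknown Lévy measures: their jumps can carry shares of a secret, so that each new jump discloses earlier labels while hiding the current one.

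Section 2 collects the background, and Section 3 states the results. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 Lévy Processes and Function Classes

The law $\mu$ of $x_1$, called the *step law*, is infinitely divisible. It is determined by a generating triplet $(\mathbf a,\mathbf A,\nu)$, consisting of a drift, a Gaussian covariance and a Lévy measure (Sato, 1999). Our upper bounds allow every triplet. Our lower bounds use only compound Poisson processes with jumps in $(0,1)$, possibly with a drift.

Write $\xi_t=x_t-x_{t-1}$. For a Lévy process these increments are i.i.d. The main upper bound needs less.

**Definition 2.1** *A sequence $0=x_0,x_1,\dots,x_N$ has exchangeable increments if the law of $(\xi_1,\dots,\xi_N)$ is invariant under permutations.*

The *pattern* of a function $g:\mathbb R^I\to[0,1]$ on a list of points $(z,u)\in\mathbb R^I\times[0,1]$ is the list of bits $\mathbf 1\{u<g(z)\}$. The *pseudo-dimension* of $\mathcal G$ is the largest length of a list on which $\mathcal G$ realizes all patterns. For binary classes it equals the VC dimension.

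**Lemma 2.2 (Sauer, 1972)** *Let $m\ge d\ge1$. A class of pseudo-dimension at most $d$ realizes at most $(em/d)^d$ patterns on a list of at most $m$ points.*

For a Lévy process with step law $\mu$, define the *path Rademacher complexity*

$$
\mathfrak R_k(\mu)=\frac1k\,\mathrm E\sup_{g\in\mathcal G}\sum_{t=1}^k\sigma_t\,g(x_t), \tag{2}
$$

where the $\sigma_t$ are independent uniform signs, independent of the path. Pseudo-dimension at most $d$ implies $\mathfrak R_k(\mu)\le C\sqrt{d/k}$, and the same bound holds for every fixed sequence of points (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.7).

Throughout, $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

## 3 Main Results

We use three assumptions. None concerns the triplet.

$(A1)$ The class $\mathcal G=\{g_\vartheta\}$ is non-empty and consists of functions $\mathbb R^I\to[0,1]$. The parameter ranges over a standard Borel space, and $(\vartheta,x)\mapsto g_\vartheta(x)$ is Borel.

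$(A2)$ The loss is measurable, and $\ell(\cdot,y)$ is convex and $1$-Lipschitz on $[0,1]$ for every $y$.

$(A3)$ The class is translation invariant: $g_a:=g(a+\cdot)\in\mathcal G$ for all $g\in\mathcal G$ and $a\in\mathbb R^I$.

**Remark:**

(i) Assumption $(A1)$ only serves to make suprema and selections universally measurable.

(ii) For binary labels, the absolute loss $|\hat y-y|$ satisfies $(A2)$. It is the error probability of guessing $1$ with probability $\hat y$.

(iii) Halfspaces, balls, polynomial threshold functions of bounded degree and decision trees of bounded size satisfy $(A3)$. So do neural networks of fixed architecture with unrestricted first-layer biases.

We call the data *admissible* if $x$ is a Lévy process and $(\xi_s)_{s>t}$ is independent of $(x_s,y_s)_{s\le t}$ for every $t$. This includes the model of Zhang and Tao (2010), in which $(x_t,y_t)$ is jointly Lévy. It also includes labels that are functions of $x_t$ and independent noise.

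### 3.1 Risk Bounds

**Theorem 3.1** *Assume $(A1)$–$(A3)$, and let $\mathcal G$ have pseudo-dimension at most $d$, where $d\ge1$. There is a learner, depending only on $\mathcal G$, $d$ and $\ell$, for which the following holds. Let $x_0,\dots,x_N$ have exchangeable increments, let the labels be arbitrary, and let $\delta\in(0,1)$.*

*(i) For every $g\in\mathcal G$, with probability at least $1-\delta$,*

$$
R_N(g)\le C\,\frac{d+\log(1/\delta)}{\sqrt N}.
$$

*(ii) With probability at least $1-\delta$,*

$$
R_N\le C\log^3(2d)\,\frac{d+\log(1/\delta)}{\sqrt N}.
$$

*(iii) For the squared loss with labels in $[0,1]$, another such learner satisfies, with probability at least $1-\delta$,*

$$
R_N\le C\log^6(2N)\,\frac{d\,(d+\log(1/\delta))}{N}.
$$

The labels here may even depend on future inputs. For noise-free binary labels $y_t=g(x_t)$, rounding the predictions in (iii) gives $O(d^2\log^6(2N))$ expected mistakes in total.

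These bounds have $d^2$ where the i.i.d. theory has $d$. The next theorem shows that this is unavoidable.

**Theorem 3.2** *For every $d\ge7$ there is a binary class on $\mathbb R$, satisfying $(A1)$ and $(A3)$ and of VC dimension at most $d$, such that the following holds for every $N$ and every learner.*

*(i) For the absolute loss, there are admissible data with binary labels and a function $g\in\mathcal G$ such that*

$$
\mathrm ER_N(g)\ge c_0\min\{1,d/\sqrt N\}.
$$

*(ii) For the absolute or squared loss, there are a Lévy process and a function $g\in\mathcal G$ such that, with $y_t=g(x_t)$,*

$$
\mathrm ER_N(g)\ge c_0\min\{1,d^2/N\}.
$$

Integrating the tail bound in Theorem 3.1(i) and comparing with Theorem 3.2(i) gives the sample complexity.

**Corollary 3.3** *Let $d\ge7$ and $0<\epsilon<c_0$. In the worst case over binary classes of VC dimension at most $d$ satisfying $(A1)$ and $(A3)$, expected excess classification risk $\epsilon$ under every Lévy process takes $\Theta(d^2/\epsilon^2)$ samples.*

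### 3.2 Convergence Analysis

We next drop the assumption of finite dimension and determine when the regret can tend to zero.

**Theorem 3.4** *Assume $(A1)$–$(A3)$. For every $1\le k\le N$ there is a learner such that, for every step law $\mu$ and all admissible data with that step law,*

$$
\mathrm ER_N\le\mathfrak R_k(\mu)+\frac1k+\frac{2k}N+k\sqrt{\frac{2\log(2k+1)}N}. \tag{3}
$$

*Conversely, take the absolute loss and i.i.d. fair binary labels independent of $x$. Then every learner has $\mathrm ER_N=\mathfrak R_N(\mu)$, even if it is given $\mu$ and the entire input path.*

Choosing $k=\lfloor N^{1/4}\rfloor$ yields a characterization.

**Corollary 3.5** *Assume $(A1)$ and $(A3)$, and take the absolute loss with binary labels. Let $\mathcal M$ be any family of step laws. Vanishing expected regret is achievable, uniformly over admissible data with step law in $\mathcal M$, if and only if*

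$$
\lim_{N\to\infty}\ \sup_{\mu\in\mathcal M}\mathfrak R_N(\mu)=0. \tag{4}
$$

*One sequence of learners succeeds for every family satisfying (4).*

Every class of finite VC dimension satisfies (4) for the family of all step laws. Without invariance, this does not suffice.

**Theorem 3.6** *There is a binary class on $\mathbb R$, satisfying $(A1)$ and of VC dimension one, with the following property. For every sequence of learners, there are a compound Poisson process with jumps in $(0,1)$ and a function $g\in\mathcal G$ such that, with $y_t=g(x_t)$,*

$$
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\mathrm E|\hat y_t-y_t|\ge\frac25 .
$$

When $\mu$ is known, every class of pseudo-dimension $d$ admits expected regret $C\sqrt{d/N}$ on admissible data (see the end of Section 4.3). Theorems 3.2 and 3.6 thus measure the cost of not knowing the triplet.

## 4 Proofs of Lemmas and Theorems

Write $\|\cdot\|_p$ for the $L^p$ norm, with $p\ge1$. We use the following fact, valid for $A\ge0$:

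$$
\mathrm Ee^{X}\le e^{A}\quad\Longrightarrow\quad\|X_+\|_p\le A+p. \tag{5}
$$

It follows from $\mathrm P(X>A+s)\le e^{-s}$ and $\Gamma(p+1)^{1/p}\le p$.

### 4.1 Proof of Theorem 3.1

The learner translates pieces of the past path to the origin and builds a finite dictionary of functions from them. We show that the dictionary describes any given $g$ on all but about $d$ pieces of the future path. Each failure is repaired by naming new entries, at a cost of about $d$ bits. This is the source of $d^2$.

Increasing $d$ by at most a factor of two, assume that it is a power of two. The first $4d^2$ predictions are arbitrary. The remaining rounds are divided into epochs $(n,2n]$, where $n=4d^2\,2^J$ and $J=0,1,\dots$. Fix an epoch with $n<N$.

**Dictionaries.** Fix a *resolution* $r\in\{1,2,4,\dots,2^J\}$ and a *scale* $B\in\{d,2d,4d,\dots,dr\}$. Put $k=n/B$. Block $b$ consists of the rounds in $((b-1)k,bk]$, and its starting position is $a_b=x_{(b-1)k}$. Let $H=\min\{2B,\lfloor N/k\rfloor\}$. Blocks $b\le B$ are *old*, and blocks $B<b\le H$ are *new*.

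Attach to block $b$ a *probe* $T_b$. This is a list of $r$ independently sampled points $(x_t-a_b,u)$, with $t$ uniform in the block and $u$ independently uniform in $[0,1]$. The learner draws the old probes at time $n$. The new probes appear only in the analysis. Let $W_b$ consist of the increments of block $b$ together with $T_b$. Then $W_1,\dots,W_H$ are exchangeable.

For each pattern that $\mathcal G$ realizes on $T_1,\dots,T_B$, choose one function in $\mathcal G$ realizing it. The choice depends only on these probes. The chosen functions form the dictionary $\mathcal D_{B,r}$, and Lemma 2.2 gives

$$
\log|\mathcal D_{B,r}|\le d\log(er^2). \tag{6}
$$

For $f\in\mathcal G$, let $\rho f$ be the entry with the same pattern as $f$ on the old probes. A new block $b$ is *bad for $g$* if

$$
\frac1k\sum_{t\in\text{block }b}\big|g(x_t)-(\rho g_{a_b})(x_t-a_b)\big|>\frac1r .
$$

Here $\rho g_{a_b}$ is defined because of $(A3)$. Let $M_{B,r}(g)$ be the number of bad blocks.

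**Lemma 4.1** *For every $p\ge1$ and every fixed $g\in\mathcal G$,*

$$
\|M_{B,r}(g)\|_p\le C(d+p)\log^2(2r).
$$

*Moreover,*

$$
\Big\|\sup_{g\in\mathcal G}M_{B,r}(g)\Big\|_p\le C(d+p)\log^3(2dr).
$$

**Proof of Lemma 4.1.**

Let $\phi_g(a,T)$ be the indicator that $g_a$ and $\rho g_a$ have different patterns on $T$, and put

$$
F(g)=\sum_{B<b\le H}\phi_g(a_b,T_b).
$$

Condition on the path and the old probes. In a bad block, each probe point separates the two functions with probability greater than $1/r$. The whole probe does so with probability at least $1-e^{-1}>1/2$. Thus $M_{B,r}(g)$ is at most twice the conditional expectation of $F(g)$. By Jensen's inequality, it suffices to prove both bounds for $F$.

*Step 1: a common starting position.* Define

$$
Q=\sup_{f\in\mathcal G}\sum_{B<b\le H}\phi_f(0,T_b).
$$

By $(A3)$,

$$
\sum_{B<b\le H}\phi_g(a,T_b)\le Q\qquad\text{for all }g\in\mathcal G,\ a\in\mathbb R^I. \tag{7}
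$$

We bound $Q$ by the permutation argument for $\epsilon$-nets (Haussler and Welzl, 1987). If $Q\ge j$, then two patterns realized on the $H$ probes differ on at least $j$ probes, and all probes on which they differ are new. There are at most $(2er^2)^{2d}$ pairs of patterns. Under a uniform permutation of the blocks, a given set of at least $j$ blocks is entirely new with probability at most $2^{-j}$. Hence $\mathrm P(Q\ge j)\le(2er^2)^{2d}2^{-j}$, and

$$
\|Q\|_p\le C\big(d\log(2r)+p\big). \tag{8}
$$

*Step 2: a fixed function.* For $B<b\le H+1$, let $\mathcal A_b$ be generated by $W_1,\dots,W_{b-1}$ and the unordered collection $W_b,\dots,W_H$. These $\sigma$-fields increase with $b$. Both $Q$ and $\rho$ are determined by $\mathcal A_{B+1}$, and $a_b$ is determined by $\mathcal A_b$.

Given $\mathcal A_b$, the block $W_b$ is uniform among the remaining ones. By (7),

$$
\mathrm P\big(\phi_g(a_b,T_b)=1\mid\mathcal A_b\big)\le q_b:=\min\Big\{1,\frac Q{H-b+1}\Big\}.
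$$

Since $B\le dr$, we have $\sum_bq_b\le d+Q\log r$. Since $1+(e-1)q_b\le e^{2q_b}$, successive conditioning gives

$$
\mathrm E\exp\big(F(g)-2d-2Q\log r\big)\le1.
$$

The first bound follows from (5) and (8).

*Step 3: all functions at once.* For a power of two $m$, define

$$
A_m(b,g)=\frac1m\sum_{j=0}^{m-1}\phi_g(a_b,T_{b+j}),\qquad
S_m(g)=\sum_{B<b\le H-m+1}A_m(b,g).
$$

Then $S_1=F$ and $S_{2B}=0$. By (7), $A_m(b,g)\le Q/m$. At most $m$ indices occur in $S_m$ but not in $S_{2m}$. Therefore, for $\lambda>0$,

$$
S_m(g)\le(1+\lambda)S_{2m}(g)+Q+\frac1{2m}\sum_{i=1}^{2m}Y_i(g), \tag{9}
$$

where

$$
Y_i(g)=\sum_{\substack{B<b\le H-2m+1\\ b\equiv i\ (\mathrm{mod}\ 2m)}}\ \sum_{j=0}^{m-1}\big[(\alpha_{bj}-\beta_{bj})-\lambda(\alpha_{bj}+\beta_{bj})\big],
$$

with $\alpha_{bj}=\phi_g(a_b,T_{b+j})$ and $\beta_{bj}=\phi_g(a_b,T_{b+m+j})$.

Fix $i$. The windows $\{b,\dots,b+2m-1\}$ occurring in $Y_i$ are disjoint. Swap $W_{b+j}$ and $W_{b+m+j}$ with probability $1/2$, independently for each $(b,j)$. This preserves the law of the blocks and does not change $\rho$. Because addition is commutative, it also fixes every position $a_b$ occurring in $Y_i$. Hence $\sup_gY_i(g)$ has the law of

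$$
\sup_g\sum_{b,j}\big[\sigma_{bj}(\alpha_{bj}-\beta_{bj})-\lambda(\alpha_{bj}+\beta_{bj})\big], \tag{10}
$$

with independent uniform signs $\sigma_{bj}$.

Given the blocks, the array $(\alpha_{bj},\beta_{bj})$ is determined by the pattern of $g$ on all $H$ probes, translated by each new starting position. This is a list of at most $2B^2r$ points. So there are at most $e^D$ arrays, where $D=d\log(2edr^3)$.

For a fixed array, let $Y$ be the sum in (10). The entries are bits, so $(\alpha-\beta)^2\le\alpha+\beta$. Together with $\cosh s\le e^{s^2/2}$, this gives $\mathrm E_\sigma e^{2\lambda Y}\le1$. Summing over arrays and applying (5),

$$
\Big\|\big(\sup_gY_i(g)\big)_+\Big\|_p\le\frac{D+p}{2\lambda}.
$$

Put $L=\log_2(2B)$ and $\lambda=1/L$. Take suprema and norms in (9), and iterate over $m=1,2,4,\dots,B$. We obtain

$$
\Big\|\sup_gF(g)\Big\|_p\le eL\Big(\|Q\|_p+\frac{L(D+p)}2\Big)\le C(d+p)\log^3(2dr).\qquad\square
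$$

**Codes.** A *code of resolution $r$* is built as follows. Start with the $d$ blocks of scale $d$ that make up $(n,2n]$. Any block of scale $B<dr$ may be halved into two blocks of scale $2B$. Each final block receives an entry of $\mathcal D_{B,r}$, where $B$ is its scale.

If round $t$ lies in a final block with starting position $a$ and entry $f$, the code predicts $c(t)=f(x_t-a)$. There are finitely many codes, and the learner can evaluate them all on seeing $x_t$.

Define a prior $\pi_r$ by deciding each halving with a fair coin, as in context-tree weighting (Willems *et al.*, 1995), and choosing the entries uniformly. A code with $m$ final blocks uses at most $2m$ coins. By (6), it satisfies $\log(1/\pi_r(c))\le Cmd\log(2r)$.

For the analysis, associate a code $c_{r,g}$ with each $g$. Whenever halving is allowed, halve precisely those blocks that are bad for $g$ or contain both $N$ and $N+1$. Give each final block inside $(0,N]$ its entry $\rho g_{a_b}$, and give the others arbitrary entries. Put

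$$
K_r(g)=d+\sum_{B\in\{d,2d,\dots,dr\}}\big(1+M_{B,r}(g)\big).
$$

This code has at most $K_r(g)$ final blocks. The final blocks inside $(0,N]$ that are not bad contribute total error at most $n/r$. At most $1+M_{dr,r}(g)$ other final blocks meet $(0,N]$, and each has length $n/(dr)$. Consequently,

$$
\log\frac1{\pi_r(c_{r,g})}\le Cd\log(2r)K_r(g),\qquad
\sum_t|c_{r,g}(t)-g(x_t)|\le\frac n{dr}K_r(g). \tag{11}
$$

Here and below, sums over $t$ range over $n<t\le\min\{2n,N\}$. There are $\log_2(2r)$ scales, so Lemma 4.1 gives

$$
\|K_r(g)\|_p\le C(d+p)\log^3(2r),\qquad
\Big\|\sup_gK_r(g)\Big\|_p\le C(d+p)\log(2r)\log^3(2dr). \tag{12}
$$

We combine the resolutions by chaining expert algorithms, a device used by Gaillard and Gerchinovitz (2015) and by Livni and Singla (2026). Each link runs the Prod algorithm of Cesa-Bianchi *et al.* (2007), whose short analysis we recall.

**Lemma 4.2** *Consider finitely many experts with prior $\pi$ and predictions $v(t)\in[-1,1]$. Let $s_t\in[-1,1]$ and $0<\eta\le1/2$. Let $\hat v_t$ be the mean of $v(t)$ under weights proportional to $\pi(v)\prod_{u<t}(1-\eta s_uv(u))$. Then every expert satisfies*

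$$
\sum_ts_t\big(\hat v_t-v(t)\big)\le\frac{\log(1/\pi(v))}\eta+\eta\sum_tv(t)^2 .
$$

**Proof of Lemma 4.2.**

The final total weight equals $\prod_t(1-\eta s_t\hat v_t)$ and is at least $\pi(v)\prod_t(1-\eta s_tv(t))$. Take logarithms, and use $z-z^2\le\log(1+z)\le z$ for $|z|\le1/2$. $\square$

**Proof of Theorem 3.1.**

Extend the loss to real $z$ by $\ell(z,y)=\ell(\bar z,y)+|z-\bar z|$, where $\bar z$ is the point of $[0,1]$ nearest to $z$. The extension is convex and $1$-Lipschitz.

In each epoch, the learner runs one copy of Prod for each $j=0,\dots,J$. The experts of copy $j$ are pairs of codes $(c,c')$ of resolutions $2^j$ and $2^{j-1}$, with the product prior. Such a pair predicts $c(t)-c'(t)$. For $j=0$, take $c'=0$. The learning rate is

$$
\eta_j=d\sqrt{2^j/n}\le1/2.
$$

Let $z_t$ be the sum of the predictions of all copies. The learner outputs $\hat y_t=\bar z_t$. It then updates every copy with $s_t$, the right derivative of $\ell(\cdot,y_t)$ at $z_t$. By convexity,

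$$
\ell(\hat y_t,y_t)-\ell(g(x_t),y_t)\le s_t\big(z_t-g(x_t)\big).
$$

Compare copy $j$ with $v_j=c_{2^j,g}-c_{2^{j-1},g}$, using the conventions $c_{1/2,g}=0$ and $K_{1/2}=0$. For $j\ge1$, (11) gives

$$
\sum_tv_j(t)^2\le\sum_t|v_j(t)|\le\frac{n}{d2^j}\big(K_{2^j}(g)+2K_{2^{j-1}}(g)\big).
$$

This also holds for $j=0$, because $K_1(g)\ge d$. By Lemma 4.2 and (11), copy $j$ contributes at most

$$
C\sqrt n\,(j+1)2^{-j/2}\big(K_{2^j}(g)+K_{2^{j-1}}(g)\big).
$$

The $v_j$ sum to $c_{2^J,g}$. By (11), the total error of this code is at most $4dK_{2^J}(g)=2\sqrt n\,2^{-J/2}K_{2^J}(g)$. The excess loss in the epoch is therefore at most

$$
C\sqrt n\sum_{j=0}^J(j+1)2^{-j/2}K_{2^j}(g). \tag{13}
$$

This holds for all $g$ and all labels, and (13) does not involve the labels.

By (12), the $L^p$ norm of (13) is at most $C(d+p)\sqrt n$. Its supremum over $g$ has norm at most $C(d+p)\log^3(2d)\sqrt n$. The values $\sqrt n$ sum to at most $C\sqrt N$ over the epochs, and the initial rounds cost at most $\min\{N,4d^2\}\le2d\sqrt N$. Markov's inequality with $p=1+\log(1/\delta)$ proves (i) and (ii).

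For (iii), use the exponentially weighted average of the codes of resolution $2^J$, with prior $\pi_{2^J}$ and rate $1/2$. The squared loss on $[0,1]$ is $\frac12$-exp-concave. Hence the total loss exceeds that of any code $c$ by at most $2\log(1/\pi_{2^J}(c))$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3).

The squared loss is also $2$-Lipschitz, so (11) bounds the excess loss in the epoch by $Cd\log(2N)K_{2^J}(g)$. By (12), the supremum over $g$ has norm at most $Cd(d+p)\log^5(2N)$. There are at most $\log_2(2N)$ epochs, and the initial rounds cost at most $4d^2$. Markov's inequality again gives the claim. $\square$

### 4.2 Proof of Theorem 3.2

The construction uses replicated secret sharing (Ito *et al.*, 1987). Points that list the secrets of other regions also appear in a lower bound for private learning by Stemmer and Tsfadia (2026). Our task is to realize such a structure by sums of jumps, while keeping the class of all translates small.

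*The class.* Put $m=\lfloor d/7\rfloor\ge d/14$. A parameter $\theta$ consists of one table $\theta_S:\mathbb Z/m\mathbb Z\to\{0,1\}$ for each $S\subseteq\{1,\dots,m\}$. Its $i$-th *share* is the list $(\theta_S)_{S\not\ni i}$.

To each pair consisting of an index $i$ and a possible $i$-th share, assign a number in $(0,1)$. Choose these finitely many numbers so that, together with $1$, they are linearly independent over $\mathbb Q$. Write $\kappa_i(\theta)$ for the number assigned to $i$ and the $i$-th share of $\theta$.

Let $\Delta=\{\mathbf n\in\mathbb Z_{\ge0}^m:\sum_in_i\le m\}$, so that $|\Delta|=\binom{2m}m\le4^m$. Call a point *$\theta$-regular* if it equals $z+\sum_in_i\kappa_i(\theta)$ with $z\in\mathbb Z$ and $\mathbf n\in\Delta$. This representation is unique. Define

$$
g_\theta\Big(z+\sum_in_i\kappa_i(\theta)\Big)=\theta_{\operatorname{supp}\mathbf n}(z\bmod m),
$$

and put $g_\theta=0$ at all other points. The class $\mathcal G$ of all functions $g_\theta(s+\cdot)$, with $s\in\mathbb R$, satisfies $(A1)$ and $(A3)$.

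*The dimension.* Let $X$ be a finite shattered set. Some function of the class equals $1$ throughout $X$. After translating $X$, we may thus assume that all its points are $\theta^0$-regular for one $\theta^0$.

Suppose that $g_\theta(s+\cdot)$ is not identically zero on $X$. Then $s$ is the difference of a $\theta$-regular point and a $\theta^0$-regular point:

$$
s=u+\sum_ia_i'\kappa_i(\theta)-\sum_ia_i\kappa_i(\theta^0),\qquad u\in\mathbb Z,\quad\mathbf a,\mathbf a'\in\Delta .
$$

Let $V=\{i:\kappa_i(\theta)=\kappa_i(\theta^0)\}$, and take $x=z+\sum_in_i\kappa_i(\theta^0)\in X$. By linear independence, $s+x$ is $\theta$-regular exactly when

$$
n_i=a_i\ \text{ for all }i\notin V,\qquad\text{and}\qquad\mathbf n':=\mathbf n-\mathbf a+\mathbf a'\in\Delta .
$$

In that case $g_\theta(s+x)=\theta_S((z+u)\bmod m)$, where $S=\operatorname{supp}\mathbf n'$. If some $i\in V$ is missing from $S$, then $\theta_S$ belongs to the $i$-th share and equals $\theta^0_S$. Otherwise $S=V\cup\operatorname{supp}\mathbf a'$.

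The restriction to $X$ is therefore determined by $V$, $\mathbf a$, $\mathbf a'$, $u\bmod m$ and the single table $\theta_{V\cup\operatorname{supp}\mathbf a'}$. Counting the zero restriction too,

$$
2^{|X|}\le1+2^m\cdot16^m\cdot m\cdot2^m\le128^m .
$$

Hence $|X|\le7m\le d$.

*The process.* Draw $\theta$ uniformly. Let $\Pi_1,\dots,\Pi_m$ be independent Poisson processes of rate $1/(4N)$, independent of $\theta$, and put

$$
x_t=t+\sum_i\Pi_i(t)\,\kappa_i(\theta).
$$

Obtain $y_t$ by flipping $g_\theta(x_t)$ independently with probability $1/2-\gamma$. For each $\theta$, these data are admissible. The expected excess absolute loss in round $t$ is $2\gamma\,\mathrm E|\hat y_t-g_\theta(x_t)|$.

Fix $0<w\le N/(2m)$ and an integer $t\in[N/2,N]$. Call a jump of $\Pi_i$ a jump of type $i$. Let $E_t$ be the event that at most $m/2$ jumps occur by time $t-w$, and that $(t-w,t]$ contains exactly one jump, of a previously unseen type. The first condition has probability at least $1/2$ by Markov's inequality, and it leaves at least half the types unseen. Thus

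$$
\mathrm P(E_t)\ge\frac12\cdot\frac{mw}{4N}e^{-1/8}\cdot\frac12\ge\frac{mw}{20N}. \tag{14}
$$

Condition on Poisson paths in $E_t$, and let $S$ be the set of types seen by time $t$. At most $\lfloor m/2\rfloor+1\le m$ jumps have occurred, so $g_\theta(x_t)$ is the bit $\beta=\theta_S(t\bmod m)$. Condition also on all other bits of $\theta$.

No share indexed by $S$ contains $\theta_S$. Hence the inputs up to time $t$ do not depend on $\beta$. An earlier label $y_s$ can depend on $\beta$ only if $s>t-w$ and $s\equiv t\pmod m$. There are at most $w/m$ such labels, and none if $w\le m$.

For (i), take $w=N/(2m)$ and $\gamma=\frac14\min\{1,m/\sqrt N\}$. Each informative label contributes at most $16\gamma^2$ to the Kullback–Leibler divergence between the cases $\beta=0$ and $\beta=1$. The total divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so the conditional mean of $|\hat y_t-\beta|$ is at least $1/4$. Summing over the at least $N/2$ choices of $t$ and using (14) gives $\mathrm ER_N(g_\theta)\ge\gamma/160$.

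For (ii), take $\gamma=1/2$ and $w=\min\{m,N/(2m)\}$. Now $\beta$ is conditionally independent of $\hat y_t$, so either loss has conditional mean at least $1/4$. By (14), $\mathrm ER_N(g_\theta)\ge\frac1{320}\min\{1,m^2/N\}$.

In both cases, some fixed $\theta$ attains at least the average. $\square$

### 4.3 Proof of Theorem 3.4

We use random playout (Rakhlin *et al.*, 2012). Wu *et al.* (2024) drew playouts from past i.i.d. inputs, and Voitovych *et al.* (2026) drew them from a simulator. We assemble them from past increments.

Divide time into blocks of length $k$. Predict arbitrarily in the first block and in a final incomplete block, at total cost at most $2k$. Consider a complete block preceded by $b\ge1$ others. Let $w_1,\dots,w_k$ be its inputs minus its starting position, and index its predictions and labels by $1,\dots,k$.

Let $s_i$ be a subgradient in $[-1,1]$ of $\ell(\cdot,y_i)$ at $\hat y_i$, rounded to a nearest multiple of $1/k$. By convexity and $(A3)$, the excess loss in the block over any function in $\mathcal G$ is at most

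$$
1+\sum_{i=1}^ks_i\hat y_i+\sup_g\Big[-\sum_{i=1}^ks_ig(w_i)\Big]. \tag{15}
$$

A *playout* $\omega$ consists of increments $\zeta_1,\dots,\zeta_k$ of law $\mu$ and uniform signs $\sigma_1,\dots,\sigma_k$, all independent. Define

$$
\psi_i(s,\omega)=\sup_g\Big[-\sum_{j<i}s_jg(w_j)-sg(w_i)+\sum_{j>i}\sigma_j\,g(w_i+\zeta_{i+1}+\dots+\zeta_j)\Big],
$$

and

$$
q_i(\omega)=\tfrac12\big(\psi_i(-1,\omega)-\psi_i(1,\omega)\big)\in[0,1].
$$

The learner forms $b$ playouts from the preceding blocks and independent signs. Its prediction $\hat y_i$ is the average of $q_i$ over these playouts.

Let $\mathrm E_\omega$ integrate over a fresh playout. Put $q_i^*=\mathrm E_\omega q_i(\omega)$, $U_i=\mathrm E_\omega\psi_i(s_i,\omega)$ and $U_0=k\mathfrak R_k(\mu)$. Since $\psi_i$ is convex in $s$,

$$
s_iq_i^*+U_i\le\tfrac12\,\mathrm E_\omega\big[\psi_i(-1,\omega)+\psi_i(1,\omega)\big].
$$

By admissibility, the increment arriving in round $i$ has law $\mu$ given the past. The conditional mean of the right side is therefore $U_{i-1}$. Telescoping gives

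$$
\mathrm E\Big[\sum_is_iq_i^*+U_k\Big]\le k\mathfrak R_k(\mu), \tag{16}
$$

and $U_k$ is the supremum in (15).

It remains to compare $\hat y_i$ with $q_i^*$. The learner's playouts are i.i.d. and independent of $w_1,\dots,w_k$. The numbers $s_1,\dots,s_{i-1}$ may depend on these playouts, but they take at most $(2k+1)^{k-1}$ joint values. Condition on the $w_j$, and apply Hoeffding's maximal inequality over all these values. This gives

$$
\mathrm E|\hat y_i-q_i^*|\le\sqrt{\frac{k\log(2k+1)}{2b}} .
$$

Combine this with (15) and (16), and sum over the blocks. Since $\sum_{b\le N/k}b^{-1/2}\le2\sqrt{N/k}$, we obtain (3).

For the converse, $|z-y|=y+(1-2y)z$ when $z\in[0,1]$ and $y\in\{0,1\}$. Thus

$$
NR_N=\sum_{t=1}^N(1-2y_t)\hat y_t+\sup_g\sum_{t=1}^N(2y_t-1)g(x_t).
$$

The first sum has mean zero, and the supremum has mean $N\mathfrak R_N(\mu)$. $\square$

A learner that knows $\mu$ can use one block of length $N$ and predict $q_i^*$, without rounding the subgradients. No translation is then needed, and (16) gives $\mathrm ER_N\le\mathfrak R_N(\mu)$ without $(A3)$. This is the standard playout guarantee mentioned after Theorem 3.6.

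### 4.4 Proof of Theorem 3.6

We use the threshold scheme of Shamir (1979), once for each threshold.

*The class.* For $k\ge1$, let $\mathbb K_k$ be the field with $2^{k+6}$ elements. Fix a map $\chi_k:\mathbb K_k\to\{0,1\}$ that takes both values equally often. The product $\Sigma=\prod_{k\ge1}\mathbb K_k^2$ is a Cantor space. The interval $(0,1)$ contains a Cantor set that is linearly independent over $\mathbb Q$ (Mycielski, 1964). Fix a homeomorphism $\iota$ from $\Sigma$ onto such a set.

A sum $x$ of $K\ge1$ elements of $\iota(\Sigma)$ determines $K$ and the multiset of summands. It therefore determines $K$ points of $\mathbb K_k^2$ for every $k$. Call $x$ *decodable* if, for each $k<K$, exactly one polynomial of degree at most $k$ passes through those points. In that case, apply $\chi_k$ to its coefficient of degree $k$. The resulting bits form a word $\tau(x)\in\{0,1\}^{K-1}$.

For $\theta\in\{0,1\}^{\mathbb N}$, put $g_\theta(x)=1$ if $x$ is decodable and $\tau(x)$ followed by $1$ is a prefix of $\theta$. Put $g_\theta(x)=0$ otherwise. Each level set of $\tau$ is a continuous image of a closed subset of some $\Sigma^K$, and so is compact. Hence $(A1)$ holds.

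Every decodable point is shattered. If two points both receive the label $1$ from some $g_\theta$, then one of their extended words is a prefix of the other. Every function equal to $1$ at the latter point then equals $1$ at the former. No pair is shattered, so the VC dimension is one.

*The process.* Draw independent uniform polynomials $p_k$ of degree at most $k$ over $\mathbb K_k$. Let $\theta_k$ be the image under $\chi_k$ of the coefficient of degree $k$ in $p_k$. Given these polynomials, let $x$ be the compound Poisson process of rate $3$ with jumps distributed as

$$
\iota\big((u_k,p_k(u_k))_{k\ge1}\big),
$$

where the $u_k\in\mathbb K_k$ are independent and uniform. Put $y_t=g_\theta(x_t)$.

Let $G$ be the event that, for every $k$, the first $k+1$ jumps have distinct coordinates $u_k$. Then

$$
\mathrm P(G^c)\le\sum_{k\ge1}\binom{k+1}2 2^{-k-6}=\frac1{16}.
$$

On $G$, if $K\ge1$ jumps have occurred by time $t$, then $\tau(x_t)=(\theta_1,\dots,\theta_{K-1})$ and $y_t=\theta_K$. Before the first jump, the label is $0$.

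Condition on the jump times and all evaluation points. Suppose that $G$ holds and that a jump occurs in $(t-1,t]$, and let $K$ be the number of jumps by time $t$. Condition further on all $p_k$ with $k\ne K$. The earlier labels are now fixed. The inputs depend on $p_K$ only through its values at $K$ points $u^{(1)},\dots,u^{(K)}$.

Adding a scalar multiple of $\prod_{j\le K}(u-u^{(j)})$ to $p_K$ preserves these values and shifts the coefficient of degree $K$ by that scalar. Thus $y_t=\theta_K$ is a fair bit given everything the learner has seen. Averaging over the polynomials, every round of every learner satisfies

$$
\mathrm E|\hat y_t-y_t|\ge\frac12\cdot\frac{15}{16}\,(1-e^{-3})>\frac25 .
$$

The conditional expected error rates given $(p_k)$ lie in $[0,1]$. The reverse Fatou lemma therefore provides one fixed sequence $(p_k)$ for which their upper limit is at least $2/5$. $\square$

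## 5 Conclusion

Every translation-invariant class of finite pseudo-dimension can be learned from one equally spaced path of any Lévy process, at the same order in $N$ as from i.i.d. samples. In the worst case, ignorance of the triplet squares the dimension in the sample complexity. For invariant classes, the path Rademacher complexity decides whether vanishing regret is possible. Without invariance, learning can fail at VC dimension one.

Three questions remain open. The class in Theorem 3.2 is built for the purpose, and particular classes such as halfspaces may admit the rate $\sqrt{d/N}$. We do not know whether any logarithmic factor is needed in Theorem 3.1(ii), and we have not optimized the power in (iii). Finally, the learners of Theorem 3.1 enumerate their codes, and it is not known whether an efficient learner attains the same bounds.

## References

M. Anthony and P. L. Bartlett (1999). *Neural Network Learning: Theoretical Foundations.* Cambridge University Press.

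M. Blanchard, A. Shetty and A. Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

N. Cesa-Bianchi and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, **66**:321-352.

A. P. Dawid and A. Tewari (2020). On learnability under general stochastic processes. arXiv:2005.07605.

W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Volume II, second edition. Wiley.

P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *In COLT 2015.*

N. Haghtalab, T. Roughgarden and A. Shetty (2024). Smoothed analysis with adaptive adversaries. *Journal of the ACM*, **71**(3).

D. Haussler and E. Welzl (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry*, **2**:127-151.

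M. Ito, A. Saito and T. Nishizeki (1987). Secret sharing scheme realizing general access structure. *In IEEE Globecom 1987*, 99-102.

V. Kuznetsov and M. Mohri (2015). Learning theory and algorithms for forecasting non-stationary time series. *In NIPS 2015*, 541-549.

A. Lazaric and R. Munos (2012). Learning with stochastic inputs and adversarial outputs. *Journal of Computer and System Sciences*, **78**(5):1516-1537.

N. Littlestone (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, **2**:285-318.

R. Livni and S. Singla (2026). Adversarial online classification with a preview. arXiv:2608.29503.

M. Mohri and A. Rostamizadeh (2008). Rademacher complexity bounds for non-i.i.d. processes. *In NIPS 2008*, 1097-1104.

J. Mycielski (1964). Independent sets in topological algebras. *Fundamenta Mathematicae*, **55**:139-147.

A. Rakhlin, O. Shamir and K. Sridharan (2012). Relax and randomize: from value to algorithms. *In NIPS 2012.*

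K. Sato (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press.

N. Sauer (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, **13**:145-147.

A. Shamir (1979). How to share a secret. *Communications of the ACM*, **22**(11):612-613.

U. Stemmer and E. Tsfadia (2026). Refuting the log-star conjecture for private learning. arXiv:2611.39890.

L. G. Valiant (1984). A theory of the learnable. *Communications of the ACM*, **27**(11):1134-1142.

A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

V. N. Vapnik and A. Ya. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, **16**(2):264-280.

S. Voitovych, A. Shetty, N. Golowich and A. Rakhlin (2026). Learning with simulators: no regret in a computationally bounded world. arXiv:2606.13576.

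F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens (1995). The context-tree weighting method: basic properties. *IEEE Transactions on Information Theory*, **41**(3):653-664.

C. Wu, J. Sima and W. Szpankowski (2024). Oracle-efficient hybrid online learning with unknown distribution. arXiv:2401.15520.

C. Wu and W. Szpankowski (2026). Tight stochastic sequential covers for general VC classes with unknown i.i.d. features. arXiv:2611.00788.

B. Yu (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, **22**(1):94-116.

C. Zhang and D. Tao (2010). Risk bounds for Lévy processes in the PAC-learning framework. *In AISTATS 2010*, JMLR W&CP **9**:948-955.

C. Zhang and D. Tao (2013). Risk bounds of learning processes for Lévy processes. *Journal of Machine Learning Research*, **14**:351-376.
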